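# Highly Adaptive Estimation with Few Principal Components: Minimax Rates without a Norm-Control Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component highly adaptive (PC-HA) estimators replace the spline basis of the Highly Adaptive Lasso (HAL) by its $n$ principal components. They are known to match the rate of HAL up to logarithmic factors, provided that the principal component representation of the target has bounded sectional variation norm. We show that this condition already fails for the indicator of a quadrant, and we remove it for the generalized lasso estimator PC-HAGL. For every spline order $k$, every dimension $d\ge2$ and every covariate density bounded away from zero and infinity, PC-HAGL attains the minimax rate, including its logarithmic factor, uniformly over the smoothness class. The leading $n^\gamma$ components suffice if and only if $\gamma>(2k+2)/\{(2k+1)(2k+3)\}$. For the lasso and ridge estimators PC-HAL and PC-HAR the condition cannot be removed: they lose a power of $n$ under any tuning.

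## 1. Introduction

HAL [2, 3] fits a linear combination of tensor product splines with knots at the data, subject to an $L_1$ bound on the coefficients. This bound controls the $k$-th order sectional variation norm and leads to a rate whose polynomial part does not depend on the dimension.

The spline basis is large. García Meixide, Wang, Schuler and van der Laan [1] reduce it to the $n$ principal components (PCs) of the design matrix and define three estimators on the reduced model. Their Theorems 1 and 2 give the rate $n^{-(2k+2)/(2k+3)}$, up to unspecified powers of $\log n$. These theorems assume that the projection of the target onto the spline model has bounded variation norm. They also assume this for the PC representation of the HAL fit or of the target. The assumptions are substantive, because an orthogonal projection preserves a Euclidean bound on the coefficients but need not preserve an $L_1$ bound.

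We dispense with these assumptions when the covariates have a density bounded above and below. Put
$$
r=k+1,\qquad \rho_n=n^{-\frac{2r}{2r+1}}(\log n)^{\frac{2r(d-1)+1}{2r+1}},\qquad \gamma_k=\frac{2k+2}{(2k+1)(2k+3)} .
$$
Our main result, Theorem 2, states that PC-HAGL has expected excess risk $O(\rho_n)$ uniformly over the whole smoothness class, as soon as it uses $n^\gamma$ components with $\gamma>\gamma_k$. For $k=0,1,2$ this means slightly more than $n^{2/3}$, $n^{4/15}$ and $n^{6/35}$ components. Neither $\rho_n$ nor $\gamma_k$ can be improved (Theorem 3). The key step is Theorem 1: the leading PCs approximate every function in the class while inflating its norm only by a constant factor.

### 1.1. Statistical estimation problem

The data $O_1,\dots,O_n$ are i.i.d. with law $P_0$ and empirical measure $P_n$. Each $O_i$ contains a covariate $X_i\in[0,1]^d$. The integers $d\ge2$ and $k\ge0$ are fixed. The target $\psi_0$ minimizes $P_0L(\psi)$ for a loss $L$, and $d_0(\psi,\psi_0)=P_0L(\psi)-P_0L(\psi_0)$.

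The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms for functions and the usual norms for vectors. Measures are finite and signed, and $\|\mu\|$ is the total variation of $\mu$. We write $\lesssim$ for an inequality that holds up to a constant factor for all large $n$.

### 1.2. Smoothness classes and their spline representation

A *type* is a vector $\tau\in\{0,\dots,k,*\}^d$, and $s=s(\tau)=\{j:\tau_j=*\}$. For $u\in[0,1]^s$ and $v=(\tau,u)$ let
$$
\phi_v(x)=\prod_{j\notin s}\frac{x_j^{\tau_j}}{\tau_j!}\prod_{j\in s}\frac{(x_j-u_j)_+^k}{k!},\qquad (x-u)_+^0=1\{x\ge u\}.
$$
The pairs $v$ form a disjoint union $\mathcal U$ of cubes, one per type, which we call *faces*. A face with $s=\emptyset$ is a point of unit mass. For a measure $\mu$ on $\mathcal U$ put $\Phi\mu=\int\phi_v\,d\mu(v)$, and define
$$
D^{(k)}_M=\{\Phi\mu:\|\mu\|\le M\}.
$$
This is the spline representation [3] of the functions with $k$-th order sectional variation norm at most $M$. The types correspond to the nested subsets used in [1, 3]. Functions in $D^{(k)}_M$ are bounded by $M$.

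### 1.3. The starting working model

Let $v_1,\dots,v_N$ list the $N=(k+2)^dn$ knots $(\tau,X_{i,s(\tau)})$. Put $\psi_{N,\beta}=\sum_j\beta(j)\phi_{v_j}$, and let $H(i,j)=\phi_{v_j}(X_i)$ be the design matrix.

Each pure monomial appears $n$ times in this list, like the intercept in [8]. One may instead leave the monomials out of $H$, as in the count $N=n(2^d-1)$ of [1], and append them after the PC reduction. Theorems 1 and 2 then hold with the same proofs, after deleting those faces from $\mathcal U$ in Appendix A.

### 1.4. Historical context and literature review

For $k=0$, Bibaut and van der Laan [4] obtained the rate $n^{-2/3}(\log n)^{4(d-1)/3}$ for empirical risk minimization over the full class. Fang, Guntuboyina and Sen [5] obtained $\rho_n$ for least squares on a lattice. Higher orders are studied in [3, 6]. The analyses of HAL with data knots in [3, 7] impose absolute continuity on the representing measure, and Highly Adaptive Ridge [8] requires square integrable sectional derivatives. The PC estimators are due to [1, 9], and [1] is the closest earlier work.

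The value of $\rho_n$ is dictated by known entropy estimates. The upper estimate goes back to Belinsky [10]. The lower estimate is due to Kashin and Temlyakov [11] for $d=2$. For $d\ge3$, Malykhin and Temlyakov [13] derived it from the work of Bilyk, Neumayer and Ullrich [12]. Our contribution is that the PC model attains this rate. The suboptimality of linear smoothers on variation classes is classical [14, 15] and explains the ridge exponent in Theorem 4.

Several tools are borrowed. Sparse grids and the averaging argument for widths are standard [16]. Stability of least squares through matrix concentration is as in [17], and sup-norm bounds for spline projections go back at least to [18] in the regression setting. In Lemma 1 we combine a crude bound in one norm with a contraction in $L^2$, a device familiar from electrical routing on expanders [19].

## 2. PC highly adaptive estimators

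### 2.1. The PC working model

Let $E_1,E_2,\dots$ be orthonormal eigenvectors of $H^\top H$ with positive eigenvalues, in nonincreasing order. Let $\mathcal E_J$ be the span of the first $J$, or of all of them if $J$ exceeds the rank. Following [1], write
$$
\beta(\alpha)=\sum_{m\le J}\alpha(m)E_m,\qquad \theta_{n,\alpha}=\psi_{N,\beta(\alpha)},\qquad D^{(k)}_C(\mathcal E_J)=\{\theta_{n,\alpha}:\|\beta(\alpha)\|_1\le C\}.
$$
Then $D^{(k)}_C(\mathcal E_J)\subset D^{(k)}_C$. The model of [1] is the case $J=n$.

### 2.2. Definitions of the estimators

The three estimators minimize $P_nL(\theta_{n,\alpha})$ under different constraints:

1. **PC-HAGL**, written $\psi_{n,C}$, uses $\|\beta(\alpha)\|_1\le C$.
2. **PC-HAL** uses $\|\alpha\|_1\le C$.
3. **PC-HAR** uses $\|\alpha\|_2\le C$.

For cross-validation, split the sample into a fixed number $V\ge2$ of folds of nearly equal size. Let $\psi^t_C$ be PC-HAGL computed, together with its PCs, without fold $t$, and then clipped to $[-F,F]$. Let $P_n^t$ be the empirical measure of fold $t$. Choose $C_n\in\{1,\dots,n\}$ to minimize $\sum_tP_n^tL(\psi^t_C)$, and set $\psi_n^{cv}=V^{-1}\sum_t\psi^t_{C_n}$.

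## 3. Convergence rates

All proofs are in the appendices.

**Assumption 1 (Design).** $X$ has a Lebesgue density $p$ with $\kappa^{-1}\le p\le\kappa$ on $[0,1]^d$.

**Assumption 2 (Loss).** $L(\psi)(O)=L_1(\psi(X),O)+L_2(\psi)$, where $L_2$ does not depend on $O$. For every $F\ge\|\psi_0\|_\infty$ there are $\Lambda<\infty$ and $W=W(O)\ge1$ with $E(e^{W/\Lambda}\mid X)\le2$ such that:

1. $|L_1(t,O)-L_1(t',O)|\le W|t-t'|$ for $t,t'\in[-F,F]$;
2. $\Lambda^{-1}\|\psi-\psi_0\|_2^2\le d_0(\psi,\psi_0)\le\Lambda\|\psi-\psi_0\|_2^2$ whenever $\|\psi\|_\infty\le F$.

Assumption 1 is not made in [1]; it is what we use in place of the norm conditions. It requires neither continuity of $p$ nor independent coordinates. Appendix F verifies Assumption 2 for least squares, logistic regression and density estimation. In the last case Assumption 1 is automatic.

### 3.1. PC-HAGL

**Theorem 1 (Approximation by leading PCs with bounded norm).** *Let Assumption 1 hold and let $0<\gamma'<\gamma\le1$. There are $A\ge1$ and $n_0$, depending only on $k,d,\kappa,\gamma,\gamma'$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-2}$. For all $J\ge n^\gamma$, $M>0$ and $\psi\in D^{(k)}_M$, some $\theta\in D^{(k)}_{AM}(\mathcal E_J)$ satisfies*
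$$
\|\theta-\psi\|_2^2\le M^2n^{-(2k+1)\gamma'} .
$$

**Theorem 2 (Convergence rate of PC-HAGL).** *Let Assumptions 1 and 2 hold and let $\psi_0\in D^{(k)}_M$. Let $\gamma_k<\gamma\le1$ and $J\ge n^\gamma$.*

*(i) There is $A=A(k,d,\kappa,\gamma)$ such that, for every fixed $C\ge AM$,*
$$
E\,d_0(\psi_{n,C},\psi_0)\lesssim\rho_n .
$$

*(ii) For every fixed $F\ge\|\psi_0\|_\infty$, we have $E\,d_0(\psi_n^{cv},\psi_0)\lesssim\rho_n$.*

*The constants depend on $P_0$ only through $M$, $\kappa$ and the constants of Assumption 2.*

The case $\gamma=1$ is the PC-HAGL of [1]. Part (ii) requires no knowledge of $A$ or $M$. The results are asymptotic, and the values of $A$ and $n_0$ given by the proof are far too large to guide practice.

### 3.2. Optimality of the rate and of the number of components

By *Gaussian regression* we mean $Y=\psi_0(X)+\xi$ with $\xi\sim N(0,1)$ independent of $X$, squared error loss, and any fixed design satisfying Assumption 1.

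**Theorem 3 (Lower bounds).** *Consider Gaussian regression and fix $M>0$.*

*(i) Every estimator satisfies $\sup_{\psi_0\in D^{(k)}_M}E\,d_0(\hat\psi,\psi_0)\gtrsim\rho_n$.*

*(ii) Suppose that $\hat\psi$ lies in a linear space of dimension at most $J$, $J\ge2$, chosen from the covariates alone. Then this supremum is at least $cJ^{-(2k+1)}(\log J)^{2r(d-1)}$, with $c>0$ independent of $n$ and $J$.*

For $J=\lceil n^{\gamma_k}\rceil$, the bound in (ii) exceeds $\rho_n$ by a positive power of $\log n$. This gives the following.

**Corollary 1.** *In Gaussian regression, PC-HAGL with $\lceil n^\gamma\rceil$ components can be tuned to attain the minimax rate over $D^{(k)}_M$ if and only if $\gamma>\gamma_k$. For $\gamma\le\gamma_k$, no outcome-blind linear model of that dimension attains it.*

### 3.3. The norm-control assumption

It is remarked in [1] that the norm condition is automatic for PC-HAGL. However, the constraint bounds the norm of the fit, whereas the condition concerns an unconstrained projection of the target.

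**Proposition 1.** *Let $d=2$ and $k=0$, with uniform design, squared error loss and $\psi_0(x)=1\{x_1\ge\frac12,\ x_2\ge\frac12\}$. Let $\beta_n$ minimize $P_0L(\psi_{N,\beta})$ over $\beta\in\mathbb R^N$, or over $\beta\in\mathcal E_n$. In either case $\|\beta_n\|_1\to\infty$ in probability.*

Thus Assumptions 3(1), 5 and 7 of [1] fail for this target, and neither rate theorem of [1] applies. Theorem 2 applies with $M=1$.

### 3.4. PC-HAL and PC-HAR

**Theorem 4.** *Consider Gaussian regression with $J=n$. Let $a=(2r+1)/(4r^2+2r-1)$ for PC-HAL and $a=1/(2r)$ for PC-HAR, and let $\hat\psi_C$ denote the estimator. For all $M,\varepsilon>0$ there are targets $\psi_0\in D^{(k)}_M$, depending on $n$, such that with probability tending to one*
$$
\inf_{C\ge0}d_0(\hat\psi_C,\psi_0)\ge n^{-(2k+1)a-\varepsilon}.
$$

Both exponents $(2k+1)a$ are smaller than $2r/(2r+1)$. For $k=0$ they are $3/5$ and $1/2$, against $2/3$. We do not claim that they are sharp. They show that PC-HAGL is the only one of the three estimators that is minimax over the class.

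## 4. Notation index

| Symbol | Description |
|---|---|
| $r$ | $k+1$, written $k^*$ in [1] |
| $\mathcal U$, $\Phi\mu$ | Space of knots; function represented by $\mu$ |
| $\mathcal E_J$ | Span of the leading $J$ eigenvectors of $H^\top H$ |
| $T$, $\sigma_m$ | $H/n$ and its singular values, in nonincreasing order |
| $Q_K$, $\mathcal V_K$ | Sparse grid projection and its range (Appendix A) |
| $\mathcal B_K$ | Functions on $\mathcal U$ that lie in the sparse grid space of each face |

## Appendix A. Proof of Theorem 1

We first approximate the target using a coefficient vector that varies slowly with the knot (Lemmas 1 and 2). We then show that correlation with such vectors persists under multiplication by $T$ and $T^\top$, and that it limits how fast a vector can shrink (Lemmas 3 and 4). Vectors orthogonal to $\mathcal E_J$ shrink faster than this limit. By duality, slowly varying vectors are close to $\mathcal E_J$ in $L_1$.

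### A.1. Preliminaries

For vectors in $\mathbb R^N$ or $\mathbb R^n$ put
$$
\langle f,g\rangle=\frac1n\sum_jf(j)g(j),\qquad |f|_1=\frac{\|f\|_1}n,\qquad |f|_2=\langle f,f\rangle^{1/2},\qquad |f|_\infty=\max_j|f(j)| .
$$
Then $|f|_2\lesssim|f|_\infty\le\sqrt n\,|f|_2$. Where a vector is expected, a function on $\mathcal U$ stands for its values at the $v_j$, and a function on $[0,1]^d$ for its values at the $X_i$.

For $b\in\mathbb R^N$ let $\nu_b=n^{-1}\sum_jb(j)\delta_{v_j}$. The function $\Phi\nu_b=\psi_{N,b/n}$ has coefficient norm $|b|_1$ and takes the values $Tb$ at the data. For a measure $\pi$ on $[0,1]^d$ let $\Phi^*\pi(v)=\int\phi_v\,d\pi$.

**Sparse grids.** Let $B\ge2$ be an integer. The intervals of level $\ell\ge0$ are $[iB^{-\ell},(i+1)B^{-\ell})$, the last one being closed. Let $\Pi_\ell$ be the orthogonal projection in $L^2[0,1]$ onto functions that are polynomials of degree at most $k$ on each of them. Its kernel vanishes unless both arguments lie in the same interval, and it is bounded by $r^2B^\ell$, as the Legendre basis shows. Through this kernel, $\Pi_\ell$ also acts on measures. Put $\Delta_0=\Pi_0$ and $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$.

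For $\ell\in\mathbb N_0^d$, an *$\ell$-box* is a product $R$ of intervals of levels $\ell_1,\dots,\ell_d$. Its volume is $|R|=B^{-|\ell|}$, where $|\ell|=\sum_j\ell_j$. Define
$$
\Delta_\ell=\bigotimes_j\Delta_{\ell_j},\qquad Q_K=\sum_{|\ell|\le K}\Delta_\ell .
$$
The range $\mathcal V_K$ of the orthogonal projection $Q_K$ is spanned by the polynomials of coordinate degree at most $k$ restricted to $\ell$-boxes with $|\ell|\le K$. The same definitions apply on each cube $[0,1]^s$. Let $\mathcal B_K$ consist of the functions on $\mathcal U$ whose restriction to each face lies in the space $\mathcal V_K$ of that face. For $b\in\mathcal B_K$, $\|b\|_1$ is the sum of the $L^1$ norms over the faces.

Now fix an integer $\bar K>d$ and $\gamma_1\in(0,1)$, and take
$$
B=\lfloor n^{\gamma_1/\bar K}\rfloor,\qquad \zeta=(1-\gamma_1)/4 .
$$
All levels $K$ below satisfy $d<K\le\bar K$. Constants may depend on $k,d,\kappa,\gamma_1,\bar K$, but not on $B$ or $n$. The base grows with $n$ so that the number of levels stays bounded. We have
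$$
|Q_K(x,y)|\lesssim\sum_{|\ell|\le K}B^{|\ell|}\,1\{x,y\text{ lie in the same }\ell\text{-box}\}.\tag{A.1}
$$
Hence $Q_K$ is bounded on $L^1$ and $L^\infty$, $\dim\mathcal V_K\lesssim n^{\gamma_1}$, and $\|g\|_\infty\lesssim\sqrt n\,\|g\|_2$ on $\mathcal V_K$.

**The good event.** Let $\Omega_n$ be the event that:

- (a) $P_n(X\in R)\le2\kappa|R|$ for all $\ell$-boxes with $|\ell|\le\bar K$;
- (b) $|(P_n-P_0)(gh)|\le n^{-\zeta}\|g\|_2\|h\|_2$ for all $g,h\in\mathcal V_{\bar K}$.

By Chernoff's inequality, (a) fails with probability $\lesssim n\exp(-cn^{1-\gamma_1})$.

For (b) we use the matrix Bernstein inequality [20]. If $Z_i$ are i.i.d. centered symmetric $D\times D$ matrices with $\|Z_i\|\le z$ and $\|EZ_i^2\|\le z$, then
$$
P\Big(\Big\|n^{-1}\sum_iZ_i\Big\|>t\Big)\le2De^{-nt^2/(3z)}\qquad(0<t\le1).
$$
Apply it to the centered matrices $e(X_i)e(X_i)^\top$, where $e$ lists an orthonormal basis of $\mathcal V_{\bar K}$. Since $\|e(x)\|_2^2=Q_{\bar K}(x,x)\lesssim n^{\gamma_1}$ and $p\le\kappa$, we may take $z\lesssim n^{\gamma_1}$.

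It follows that $P(\Omega_n)\ge1-n^{-2}$ for large $n$. In the rest of this appendix we work on $\Omega_n$ with $n$ large. Writing $g=Q_Kg$ and using (A.1) and (a) gives
$$
|g|_1\lesssim\|g\|_1\qquad\text{for }g\in\mathcal V_K\text{ or }g\in\mathcal B_K.\tag{A.2}
$$

### A.2. Quadrature with bounded weights

**Lemma 1.** *For every measure $\pi$ on $[0,1]^d$ there is $g\in\mathcal V_K$ with $\|g\|_1\lesssim\|\pi\|$ and $P_n(gh)=\int h\,d\pi$ for all $h\in\mathcal V_K$. The same holds on each cube $[0,1]^s$, with the points $X_{i,s}$.*

**Proof.** Marginal densities obey Assumption 1, and (a) and (b) include their versions on $[0,1]^s$. It therefore suffices to treat the full cube. Define self-adjoint operators on $\mathcal V_K$ by
$$
Gg=Q_K(pg),\qquad G_ng=\frac1n\sum_iQ_K(\cdot,X_i)g(X_i).
$$
In the $L^2$ operator norm, $\|G^{-1}\|\le\kappa$ and $\|G_n-G\|\le n^{-\zeta}$.

*Step 1: $G^{-1}$ is bounded in the supremum norm.* Let $h=Gg$ with $\|h\|_\infty\le1$. Write $\|f\|_R^2=|R|^{-1}\int_Rf^2$, and let $A_m$ be the maximum of $\|g\|_R$ over $m$-boxes. We show that $A_m\lesssim1$ for $m\in\{0,\dots,K\}^d$, by induction on $|m|$.

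Let $R$ be an $m$-box. With $\Pi^{(j)}$ acting on coordinate $j$, put
$$
\tilde g=\prod_{j:m_j>0}\big(I-\Pi^{(j)}_{m_j-1}\big)g=\sum_{\ell\ge m,\ |\ell|\le K}\Delta_\ell g .
$$
The difference $g-\tilde g$ is a signed sum of the functions $\prod_{j\in S}\Pi^{(j)}_{m_j-1}g$, over nonempty $S\subset\{j:m_j>0\}$. It is zero if $m=0$. Each such function is bounded by a constant times the average of $|g|$ over the parent intervals in the coordinates $S$. By Jensen's inequality, its norm $\|\cdot\|_R$ is $\lesssim A_{m-1_S}$. The induction hypothesis gives $\|g-\tilde g\|_R\lesssim1$.

For $\ell\ge m$, the box $R$ is a union of $\ell$-boxes, so $1_R\tilde g\in\mathcal V_K$. Hence $\int_Rpg\tilde g=\int_Rh\tilde g$, and
$$
\kappa^{-1}\|\tilde g\|_R^2\le\frac1{|R|}\int_R\{h-p(g-\tilde g)\}\tilde g\le\big(1+\kappa\|g-\tilde g\|_R\big)\|\tilde g\|_R .
$$
Thus $A_m\lesssim1$. The induction has at most $dK+1$ steps. As $g$ is a polynomial on each $(K,\dots,K)$-box, $\|g\|_\infty\lesssim A_{(K,\dots,K)}\lesssim1$.

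*Step 2: $G_n^{-1}$ is bounded in the supremum norm.* Let $Z=I-G^{-1}G_n$. By Step 1, (A.1) and (a), $\|Z\|_{\infty\to\infty}\lesssim1$. Also $\|Z\|_{2\to2}\le\kappa n^{-\zeta}$. For a fixed integer $t>1/(2\zeta)$,
$$
\|Z^t\|_{\infty\to\infty}\lesssim\sqrt n\,(\kappa n^{-\zeta})^t\to0 .
$$
The claim follows from $G_n^{-1}=(I+Z+\dots+Z^{t-1})(I-Z^t)^{-1}G^{-1}$.

*Step 3.* Take $g=G_n^{-1}Q_K\pi$, which satisfies the required identity. If $\|f\|_\infty\le1$, then $\int gf=\int G_n^{-1}Q_Kf\,d\pi\lesssim\|\pi\|$. Hence $\|g\|_1\lesssim\|\pi\|$. ∎

### A.3. Direct and inverse estimates

We use one univariate fact. For $\ell\ge1$, apply $\Delta_\ell$ or $I-\Pi_{\ell-1}$ to $(x-u)_+^k$, in either variable. The result is bounded in absolute value by
$$
c_kB^{-k(\ell-1)}\,1\{x,u\text{ lie in the same interval of level }\ell-1\}.\tag{A.3}
$$
Indeed, both operators act separately on each interval of level $\ell-1$, are bounded in the supremum norm, and annihilate polynomials of degree at most $k$. On an interval that does not contain the other variable, the spline is such a polynomial. On the remaining interval it is at most $B^{-k(\ell-1)}$.

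**Lemma 2 (Direct estimates).** *Let $w=w_K=B^{-(K-d)}$.*

*(i) For every measure $\mu$ on $\mathcal U$ there is $b\in\mathcal B_K$ with*
$$
\|b\|_1+|b|_1\lesssim\|\mu\|,\qquad|\Phi\mu-Tb|_1\lesssim w^r\|\mu\|,\qquad\|\Phi\mu-\Phi\nu_b\|_2\lesssim w^{k+1/2}\|\mu\| .
$$

*(ii) For every measure $\pi$ on $[0,1]^d$ there is $g\in\mathcal V_K$ with $\|g\|_1\lesssim\|\pi\|$ and $|\Phi^*\pi-T^\top g|_1\lesssim w^r\|\pi\|$.*

*(iii) For $b\in\mathbb R^N$, the function $f=(I-Q_K)\Phi\nu_b$ satisfies $|f|_2+\|f\|_2\lesssim w^r|b|_2$. If $D=\dim\mathcal V_K$, then $\sigma_{D+1}\lesssim w^r$ and $\sum_{m>D}\sigma_m^2\lesssim w^{2k+1}$.*

**Proof.** For $v=(\tau,u)$, let $\Gamma(v,x)$ be the result of applying $I-Q_K$ to $\phi_v(x)$, either in $x$ or in $u$. In each coordinate write $I=\Delta_0+\dots+\Delta_K+(I-\Pi_K)$, and assign level $K+1$ to the last term. Then $I-Q_K$ is the sum of the boundedly many tensor products with $|\ell|>K$.

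When acting in $x$, the products with $\ell_j\ge1$ for some $j\notin s$ annihilate $\phi_v$. By (A.3), each remaining term is $\lesssim B^{-k|m|}$ and vanishes unless $u$ and $x_s$ lie in the same $m$-box, where $m_j=(\ell_j-1)_+$. Since $|m|>K-d$, enlarging the boxes gives
$$
|\Gamma(v,x)|\lesssim w^k\sum_{m\in\mathbb N_0^s,\ |m|=K-d}1\{u,x_s\text{ lie in the same }m\text{-box}\}.
$$
These boxes have volume $w$. By (a), uniformly in $v$ and $x$,
$$
\|\Gamma(v,\cdot)\|_1+|\Gamma(v,\cdot)|_1+|\Gamma(\cdot,x)|_1\lesssim w^r,\qquad\|\Gamma(v,\cdot)\|_2^2+|\Gamma(v,\cdot)|_2^2\lesssim w^{2k+1}.\tag{A.4}
$$

For (i), apply Lemma 1 on each face to obtain $b$. The measure $\omega=\mu-\nu_b$ annihilates $\mathcal B_K$, and $\|\omega\|\lesssim\|\mu\|$ by (A.2). Therefore $\Phi\omega=\int\Gamma(v,\cdot)\,d\omega(v)$, with $I-Q_K$ acting in $u$, and (A.4) gives both error bounds. Part (ii) is the same argument with $I-Q_K$ acting in $x$.

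For (iii), $f=\int\Gamma(v,\cdot)\,d\nu_b(v)$ with $I-Q_K$ acting in $x$. The Schur test and (A.4) bound both norms of $f$. Moreover, $T$ differs from a matrix of rank at most $D$ by the matrix with entries $\Gamma(v_j,X_i)/n$. This matrix has operator norm $\lesssim w^r$ and squared Frobenius norm $\lesssim w^{2k+1}$. ∎

**Lemma 3 (Inverse estimates).** *Let $K<\bar K$ and $\Theta=B^{r(K+d)}$.*

*(i) For $b\in\mathcal B_K$ there is a measure $\pi$ on $[0,1]^d$ with $\|\pi\|\lesssim\Theta\|b\|_1$ and $|b-\Phi^*\pi|_1\lesssim B^{-1}\|b\|_1$.*

*(ii) For $g\in\mathcal V_K$ there is a measure $\mu$ on $\mathcal U$ with $\|\mu\|\lesssim\Theta\|g\|_1$ and $|g-\Phi\mu|_1\lesssim B^{-1}\|g\|_1$.*

**Proof.** (i) On each face write $b=\sum_{|\ell|\le K}\Delta_\ell b$, and expand each term in rescaled monomials on the $\ell$-boxes. This expresses $b$ as a linear combination, with total absolute coefficient $\lesssim\|b\|_1$, of functions
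$$
|R|^{-1}\prod_{j\in s}q_j(u_j)1_{I_j}(u_j)
$$
carried by a single face $\tau$. Here $R=\prod_{j\in s}I_j$ is an $\ell$-box with $|\ell|\le K$, and $q_j$ is a monomial of degree at most $k$ in the coordinate that maps $I_j$ onto $[0,1]$. It suffices to treat the case where $b$ is one such function.

For $j\in s$, let $f_j=q_j\chi_j$, where $0\le\chi_j\le1$ is a smooth cutoff supported in the interior of $I_j$. Choose $\chi_j$ equal to one except on the first and last of the $B$ equal subintervals of $I_j$, and such that $|f_j^{(r)}|\lesssim(B/|I_j|)^r$. Put $d\pi_j=(-1)^rf_j^{(r)}(x)\,dx$. Integration by parts gives
$$
\int\frac{(x-u)_+^k}{k!}\,d\pi_j(x)=f_j(u),\qquad\int x^i\,d\pi_j=0\quad(0\le i\le k),
$$
and $\|\pi_j\|\lesssim B^r|I_j|^{-k}$.

For $j\notin s$, rescale a fixed measure to obtain $\pi_j$ on $[0,1/B)$ with $\|\pi_j\|\lesssim B^{\tau_j}$ and $\int x^i/i!\,d\pi_j=1\{i=\tau_j\}$ for $0\le i\le k$. Then $|\int(x-u)_+^k\,d\pi_j(x)|\lesssim1\{u<1/B\}$.

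Let $\pi=|R|^{-1}\bigotimes_j\pi_j$. Then $\|\pi\|\lesssim B^{rd}|R|^{-r}\le\Theta$. On the face $\tau$ we have $\Phi^*\pi=|R|^{-1}\prod_{j\in s}f_j$. On any other face $\tau'$, $\Phi^*\pi$ vanishes unless $s(\tau')\supsetneq s$, $u_s\in R$, and $u_j<1/B$ for all $j\in s(\tau')\setminus s$.

On every face, therefore, $|b-\Phi^*\pi|\lesssim|R|^{-1}$, and this difference is supported on at most $2d$ grid boxes of volume $|R|/B$. By (a), $|b-\Phi^*\pi|_1\lesssim B^{-1}$.

(ii) Decompose $g$ in the same way, with $s=\{1,\dots,d\}$. On the face $(*,\dots,*)$ take $d\mu=|R|^{-1}\prod_jf_j^{(r)}(u_j)\,du$. Taylor's formula gives $\Phi\mu=|R|^{-1}\prod_jf_j$, and the same bounds apply. ∎

### A.4. Power iteration

For $f\in\mathbb R^N$ put
$$
f^+=Tf,\qquad[f]_K=\sup\{\langle f,b\rangle:b\in\mathcal B_K,\ \|b\|_1\le1\}.
$$
For $f\in\mathbb R^n$ put $f^+=T^\top f$, and define $[f]_K$ with $\mathcal V_K$ in place of $\mathcal B_K$. By (A.2), $[f]_K\lesssim|f|_\infty$.

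**Lemma 4.** *Let $K'=K+2d+1\le\bar K$. For every $\eta>0$ there is $\eta'>0$ such that, for large $n$, the inequality $[f]_K\ge\eta|f|_\infty$ implies*
$$
[f^+]_{K'}\ge\eta'|f^+|_\infty\qquad\text{and}\qquad|f^+|_\infty\ge\eta'B^{-r(K+d)}|f|_\infty .
$$

**Proof.** Let $f\in\mathbb R^N$ and $\Theta=B^{r(K+d)}$. Note that $w_{K'}^r\le(B\Theta)^{-1}$. Apply Lemma 2(ii) at level $K'$, and use $\langle f,T^\top g\rangle=\langle f^+,g\rangle$. For every measure $\pi$ this gives
$$
|\langle f,\Phi^*\pi\rangle|\lesssim\|\pi\|\big\{[f^+]_{K'}+(B\Theta)^{-1}|f|_\infty\big\}.
$$
Taking $\pi$ from Lemma 3(i) yields
$$
[f]_K\lesssim\Theta[f^+]_{K'}+B^{-1}|f|_\infty .\tag{A.5}
$$
Taking $\pi=\delta_{X_i}$, for which $\langle f,\Phi^*\pi\rangle=f^+(i)$, yields
$$
|f^+|_\infty\lesssim[f^+]_{K'}+(B\Theta)^{-1}|f|_\infty .\tag{A.6}
$$
For $f\in\mathbb R^n$ the same two inequalities follow from Lemmas 2(i) and 3(ii), with $\mu=\delta_{v_j}$ for (A.6).

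Since $B\to\infty$, the hypothesis and (A.5) give $|f|_\infty\lesssim\eta^{-1}\Theta[f^+]_{K'}$. Substituting this in (A.6) proves the first claim. Combining it with $[f^+]_{K'}\lesssim|f^+|_\infty$ proves the second. ∎

### A.5. Conclusion

**Choice of parameters.** Fix $\gamma_1\in(\gamma',\gamma)$. For an integer $t$ put
$$
\bar K=t^3,\qquad q=t^2,\qquad K=t^3-(2d+2)t^2-d .
$$
Fix $t$ so large that $\gamma_1t\ge1$ and $\gamma_1(K-d)/\bar K>\gamma'$. Then $w_K=o(n^{-\gamma'})$. For large $n$ we have $\dim\mathcal V_{\bar K}\le n^\gamma\le J$, so Lemma 2(iii) gives $\sigma_{J+1}\lesssim B^{-r(\bar K-d)}$. Singular values beyond the rank are zero.

**Vectors orthogonal to $\mathcal E_J$.** We claim that, for every fixed $\eta>0$ and large $n$,
$$
[f]_K\le\eta|f|_\infty\qquad\text{for all }f\perp\mathcal E_J.\tag{A.7}
$$
Suppose that $f_0\perp\mathcal E_J$ violates this, with $|f_0|_\infty=1$. Let $f_{i+1}=f_i^+$. Apply Lemma 4 successively $q$ times. The level rises from $K$ to $K+(2d+1)q=\bar K-d-t^2$, so
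$$
|f_q|_\infty\gtrsim B^{-rq(\bar K-d-t^2)} .
$$
On the other hand, the singular value decomposition gives
$$
|f_q|_\infty\le\sqrt n\,\sigma_{J+1}^q|f_0|_2\lesssim\sqrt n\,B^{-rq(\bar K-d)} .
$$
Hence $B^{rt^4}\lesssim\sqrt n$. But $B^{rt^4}\asymp n^{r\gamma_1t}\ge n$. This contradiction proves (A.7).

By linear programming duality, (A.7) implies that for every $b\in\mathcal B_K$
$$
\min_{e\in\mathcal E_J}|b-e|_1=\max\{\langle f,b\rangle:f\perp\mathcal E_J,\ |f|_\infty\le1\}\le\eta\|b\|_1 .\tag{A.8}
$$

**Removing the remaining error.** We iterate, as in the proof of the open mapping theorem. Let $c_0$ be the constant of Lemma 2(i) at level $K$, and take $\eta=1/(2c_0)$. Let $\psi=\Phi\mu_0$ with $\|\mu_0\|\le M$. Given $\mu_i$, choose $b_i$ by Lemma 2(i) and $e_i\in\mathcal E_J$ by (A.8). Put $\mu_{i+1}=\nu_{b_i-e_i}$. Then
$$
\|\mu_{i+1}\|\le\tfrac12\|\mu_i\|,\qquad|e_i|_1\le(c_0+\tfrac12)\|\mu_i\|,\qquad\|\Phi\mu_i-\Phi\nu_{e_i}-\Phi\mu_{i+1}\|_2\le c_0w_K^{k+1/2}\|\mu_i\| .
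$$
The sum $e=\sum_ie_i$ lies in $\mathcal E_J$ and has $|e|_1\le(2c_0+1)M$. Telescoping gives $\|\psi-\Phi\nu_e\|_2\le2c_0Mw_K^{k+1/2}$. The theorem follows with $\theta=\Phi\nu_e$ and $A=2c_0+1$. ∎

## Appendix B. Proof of Theorem 2

Write $L(\psi,\psi_0)=L(\psi)-L(\psi_0)$. The next lemma uses the hyperbolic cross splitting that underlies the entropy bounds of [10].

**Lemma 5.** *For fixed $C\ge M$, the variable*
$$
Z^*=\sup_{\psi\in D^{(k)}_C}\Big\{|(P_n-P_0)L(\psi,\psi_0)|-\tfrac12d_0(\psi,\psi_0)\Big\}
$$
*satisfies $EZ^*\lesssim\rho_n$.*

**Proof.** We now use $Q=Q_K$ with $B=2$ and $2^K\asymp\{n(\log n)^{2-d}\}^{1/(2k+3)}$. Constants do not depend on $K$. Summing the kernel bounds gives
$$
\sup_{x,y}|Q(x,y)|\lesssim2^KK^{d-1}\asymp n\rho_n .
$$
Let $g_v=\phi_v-Q\phi_v$. By (A.3) and orthogonality, $\|g_v\|_\infty\lesssim K^d$ and
$$
\|g_v\|_2^2\lesssim\sum_{|\ell|>K}2^{-(2k+1)|\ell|}\lesssim2^{-(2k+1)K}K^{d-1}\asymp\frac{n\rho_n^2}{\log n}.
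$$

Let $Z(\delta)$ be the supremum of $|(P_n-P_0)L(\psi,\psi_0)|$ over $\psi\in D^{(k)}_C$ with $\|\psi-\psi_0\|_2\le\delta$. Let $\mathbb Gf=n^{-1}\sum_i\epsilon_iW(O_i)f(X_i)$, with independent random signs $\epsilon_i$. The term $L_2$ cancels in $P_n-P_0$. Symmetrization and the contraction principle [21, Theorem 4.12] bound $EZ(\delta)^4$ by a constant times $E\sup|\mathbb G(\psi-\psi_0)|^4$, with the supremum over the same set.

Write $\psi-\psi_0=\Phi\mu$ with $\|\mu\|\le2C$, and let $e$ list an orthonormal basis of $\mathcal V_K$. Splitting $\Phi\mu=Q\Phi\mu+\int g_v\,d\mu$ gives
$$
|\mathbb G(\psi-\psi_0)|\le\delta\|\mathbb Ge\|_2+2C\sup_v|\mathbb Gg_v| .
$$

For the first term, $E\|\mathbb Ge\|_2^4\le3n^{-2}E\{W^4Q(X,X)^2\}\lesssim\rho_n^2$.

For the second term, first restrict $v$ to the $O(n^d)$ knots with coordinates in $n^{-1}\mathbb Z$. We have $E(W^j\mid X)\le2j!\Lambda^j$. Bernstein's inequality and a union bound show that the $L^4$ norm of the maximum over this grid is
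$$
\lesssim\sup_v\|g_v\|_2\sqrt{\frac{\log n}n}+\frac{K^d\log n}n\lesssim\rho_n .
$$
Now round a general $v$ down to a grid point $\bar v$. Then $|\phi_v-\phi_{\bar v}|\le\sum_j(n^{-1}+1\{x_j\in I_j\})$ for closed grid intervals $I_j$ of length $1/n$. In particular, $\|Q(\phi_v-\phi_{\bar v})\|_\infty\lesssim\rho_n$. Uniformly in $v$,
$$
|\mathbb G(g_v-g_{\bar v})|\lesssim\rho_nP_nW+\max_{j,I}\frac1n\sum_iW(O_i)1\{X_{ij}\in I\}.
$$
By Bernstein's inequality again, the right side has $L^4$ norm $\lesssim\rho_n+(\log n)/n$. Altogether,
$$
\{EZ(\delta)^4\}^{1/4}\lesssim\delta\sqrt{\rho_n}+\rho_n .
$$

Finally, split the class into dyadic shells. By Assumption 2, for some $c>0$,
$$
Z^*\le Z(\sqrt{\rho_n})+\sum_{j\ge1}\big\{Z(2^j\sqrt{\rho_n})-c4^j\rho_n\big\}_+ .
$$
Since $(z-t)_+\le z^4/t^3$, the $j$-th term has expectation $\lesssim4^{-j}\rho_n$. ∎

**Proof of (i).** Fix $\gamma'\in(\gamma_k,\gamma)$ and take $A$ from Theorem 1. On the event of that theorem, some $\theta\in D^{(k)}_C(\mathcal E_J)$ has $d_0(\theta,\psi_0)\lesssim n^{-(2k+1)\gamma'}\lesssim\rho_n$. Both $\theta$ and $\psi_{n,C}$ lie in $D^{(k)}_C$, so
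$$
\tfrac12d_0(\psi_{n,C},\psi_0)-Z^*\le P_nL(\psi_{n,C},\psi_0)\le P_nL(\theta,\psi_0)\le\tfrac32d_0(\theta,\psi_0)+Z^* .\tag{B.1}
$$
The complementary event has probability at most $n^{-2}$, and there $d_0(\psi_{n,C},\psi_0)\lesssim1$. Lemma 5 completes the proof.

**Proof of (ii).** For a fixed $\psi$ bounded by $F$, let $\xi=L_1(\psi(X),O)-L_1(\psi_0(X),O)$. Assumption 2 gives $E|\xi|^j\le j!\,c^jd_0(\psi,\psi_0)$ for $j\ge2$. Hence there is a constant $\lambda>0$ with
$$
\log Ee^{\pm\lambda(\xi-E\xi)}\le\lambda d_0(\psi,\psi_0)/2 .
$$
Let
$$
Z_t=\max_{C\in\{1,\dots,n\}}\Big\{|(P_n^t-P_0)L(\psi_C^t,\psi_0)|-\tfrac12d_0(\psi_C^t,\psi_0)\Big\},
$$
and let $n_t$ be the size of fold $t$. Conditioning on the training sample gives $Ee^{\lambda n_tZ_t}\le2n$, so $EZ_t\lesssim(\log n)/n$. As in (B.1), with $C=\lceil AM\rceil$,
$$
\sum_td_0(\psi^t_{C_n},\psi_0)\le3\sum_td_0(\psi^t_C,\psi_0)+4\sum_tZ_t .
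$$
Clipping does not increase the $L^2$ error, so by (i) the right side has expectation $\lesssim\rho_n$. Convexity of $\|\cdot\|_2^2$ and Assumption 2 transfer the bound to the average $\psi_n^{cv}$. ∎

## Appendix C. Proof of Theorem 3

**Proof of (i).** Let $\mathbf W$ be the set of periodic convolutions $F_r*\varphi$ with $\|\varphi\|_1\le1$, where
$$
F_r(x)=\prod_{j=1}^d\Big\{1+2\sum_{m\ge1}m^{-r}\cos(2\pi mx_j-r\pi/2)\Big\}.
$$
By [13, Theorem 3.2] for $d\ge3$, and [11] for $d=2$, the smallest radius for which $2^m$ balls of $L^2$ cover $\mathbf W$ has exact order $m^{-r}(\log m)^{r(d-1)+1/2}$. Equivalently, the metric entropy of $\mathbf W$ has order
$$
\mathcal H(\delta)=\delta^{-1/r}\{\log(1/\delta)\}^{d-1+1/(2r)} .
$$
The $r$-th derivative of each factor of $F_r$ is a finite measure. By Taylor's formula, all translates of $F_r$ lie in one ball $D^{(k)}_c$, up to null sets. So a fixed multiple of $\mathbf W$ lies in $D^{(k)}_M$.

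We finish with the usual local packing argument [22]. Compare a maximal $\delta$-separated subset with a cover of radius $c'\delta$, for a large constant $c'$. Some ball of the cover contains $\exp\{c''\mathcal H(\delta)\}$ of the separated points. Their pairwise Kullback–Leibler divergences are $\lesssim n\delta^2$. Since $\mathcal H(\sqrt{\rho_n})\asymp n\rho_n$, Fano's inequality applies when $\delta^2$ is a small multiple of $\rho_n$.

**Proof of (ii).** Let $\mathcal I$ be the integral operator on $L^2[0,1]^d$ with kernel $\phi_u(x)=\prod_j(x_j-u_j)_+^k/k!$, and let $s_m$ be its singular values. It is the $d$-th tensor power of the $r$-fold integration operator.

For a nonzero $f\in C_c^\infty(0,1)$, the univariate operator maps $f^{(r)}(m\cdot-i)$ to $m^{-r}f(m\cdot-i)$ for $0\le i<m$. These functions have disjoint supports, so its $m$-th singular value is at least $cm^{-r}$. The number of positive integer tuples with $m_1\cdots m_d\le t$ has order $t(\log t)^{d-1}$. Therefore $s_m\gtrsim m^{-r}(\log m)^{r(d-1)}$.

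If $\Pi$ is the orthogonal projection onto a space of dimension at most $J$, then
$$
\int_{[0,1]^d}\|\phi_u-\Pi\phi_u\|_2^2\,du=\|(I-\Pi)\mathcal I\|_{HS}^2\ge\sum_{m>J}s_m^2\ge Js_{2J}^2 .
$$
Take $\psi_0=M\phi_u$ and average over $u$ and over the covariates, whose law does not depend on $u$. ∎

## Appendix D. Proof of Theorem 4

We may assume that $\varepsilon$ is small. All inequalities between random quantities below hold with probability tending to one. Put
$$
h=1/\lceil n^a\rceil,\qquad\delta^2=h^{2k+1},\qquad m_0=\lfloor n^{1-\varepsilon}\delta^2\rfloor .
$$
Then $m_0$ grows as a positive power of $n$, and $m_0\le\sqrt n$. Since $\varepsilon$ is arbitrary, it suffices to prove $\inf_C\|\hat\psi_C-\psi_0\|_2^2\gtrsim m_0/n$.

**The targets.** Fix $f\in C_c^\infty(0,1)$ with $\|f^{(r)}\|_1=M$. The $1/h$ functions $h^kf(x_1/h-j)$, $0\le j<1/h$, lie in $D^{(k)}_M$, are orthogonal, and have norm of order $\delta$. Draw $\psi_0$ uniformly among them. It suffices to prove the claim for this random target. We have $|\psi_0|_2=O_P(\delta)$. By Bessel's inequality,
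$$
\operatorname{dist}_{L^2}(\psi_0,\mathcal S)\gtrsim\delta\tag{D.1}
$$
for any given space $\mathcal S$ of dimension $o(1/h)$ that depends only on the covariates.

**The solution paths.** The functions $g_m=\Phi\nu_{\sqrt nE_m}/\sigma_m$ are orthonormal in $L^2(P_n)$. Given $\psi_0$ and the covariates, the variables $y_m=P_n(Yg_m)$ are independent and Gaussian with variance $1/n$. Their squared means sum to at most $|\psi_0|_2^2$. By Lagrange duality (see also [9]), $\hat\psi_C=\sum_m\hat y_mg_m$ for some $\lambda\in[0,\infty]$, where
$$
\hat y_m=\operatorname{sign}(y_m)\big(|y_m|-\lambda/\sigma_m\big)_+\quad\text{(PC-HAL)},\qquad\hat y_m=\frac{y_m}{1+\lambda/\sigma_m^2}\quad\text{(PC-HAR)} .
$$

**Two spectral facts.** We claim that
$$
\sigma_{m_0}\gtrsim m_0^{-r},\qquad\|\theta\|_2\gtrsim|\theta|_2\ \text{ for all }\theta\in\operatorname{span}(g_1,\dots,g_{m_0}).\tag{D.2}
$$

For the first, cut $[0,1]$ into $m_0$ equal intervals, and cut each into equal cells numbered $0,\dots,3r$. Every cell contains at least $z\asymp n/m_0$ of the values $X_{i1}$. In a given interval, form $z$ disjoint tuples $t_0<\dots<t_r$ of such values, with $t_i$ in cell $3i$.

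For each tuple take $c_i\propto\prod_{i'\ne i}(t_i-t_{i'})^{-1}$, normalized by $c_0=1$. Then $|c_i|\lesssim1$, and $\sum_ic_i(x_1-t_i)_+^k$ is a positive multiple of a B-spline. It is nonnegative, is supported in the interval, and is $\gtrsim m_0^{-k}$ on cell 2.

Summing over the tuples gives $\beta$ with $\|\beta\|_2\lesssim z^{1/2}$ and $\|H\beta\|_2\gtrsim z^{3/2}m_0^{-k}$. Different intervals give disjointly supported vectors $\beta$ and disjointly supported vectors $H\beta$. Hence $n\sigma_{m_0}\gtrsim zm_0^{-k}$, as claimed.

For the second, write $\theta=\Phi\nu_b$ with $|b|_2\lesssim m_0^r|\theta|_2$. Use Appendix A with $\gamma_1=3/4$ and with $K=\bar K$ so large that $w_K\le n^{-2/3}$. By (b) and Lemma 2(iii), $|\theta|_2\lesssim\|\theta\|_2+(w_Km_0)^r|\theta|_2$, and $w_Km_0\to0$.

For a small constant $\eta>0$, now define
$$
\lambda_0=\eta m_0^{-r}n^{-1/2}\asymp n^{r\varepsilon}h^r\delta\quad\text{(PC-HAL)},\qquad\lambda_0=\eta m_0^{-2r}\asymp n^{2r\varepsilon}h^{2r}\quad\text{(PC-HAR)} .
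$$
The two order relations follow from the choice of $a$.

**Large penalties, $\lambda\ge\lambda_0$.** Use Appendix A with $\gamma_1=a-\varepsilon/4$ and with $K=\bar K$ large. Then $D=\dim\mathcal V_K=o(1/h)$ and $w=w_K\lesssim n^{\varepsilon/2}h$.

For PC-HAL we have $\max_m|y_m|=O_P(\delta)$. Lemma 2(iii) gives $\max_{m>D}\sigma_m|y_m|=O_P(w^r\delta)=o_P(\lambda_0)$. All these fits therefore lie in $\operatorname{span}(g_1,\dots,g_D)$, and (D.1) shows that their error is $\gtrsim\delta$.

For PC-HAR the fit is $\Phi\nu_b$ with
$$
|b|_2^2=\sum_m\frac{\sigma_m^2y_m^2}{(\sigma_m^2+\lambda)^2}\le\frac1{\lambda_0}\sum_my_m^2\min(1,\sigma_m^2/\lambda_0).
$$
By Lemma 2(iii), the last sum has conditional mean $\lesssim|\psi_0|_2^2+(D+w^{2k+1}/\lambda_0)/n$. This is $O_P(\delta^2)$, because $n\delta^2\asymp1/h$ in this case. By the same lemma, all these fits are within $O_P(w^r\delta/\sqrt{\lambda_0})=o_P(\delta)$ of $\mathcal V_K$. Again (D.1) shows that their error is $\gtrsim\delta$.

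**Small penalties, $\lambda\le\lambda_0$.** Condition also on $(y_m)_{m>m_0}$, and let $y=(y_m)_{m\le m_0}$. Project $\psi_0-\sum_{m>m_0}\hat y_mg_m$ in $L^2$ onto $\operatorname{span}(g_1,\dots,g_{m_0})$. Let $c(\lambda)\in\mathbb R^{m_0}$ be the coordinates of this projection. The curve $c$ is fixed by the conditioning.

Suppose that some fit has error at most $\varrho=\eta\sqrt{m_0/n}$. By (D.2), $(\hat y_m)_{m\le m_0}$ is within $O(\varrho)$ of $c(\lambda)$. The constants here do not depend on $\eta$.

- For PC-HAL, $|\hat y_m-y_m|\lesssim\eta/\sqrt n$ for $m\le m_0$. So $y$ is within $O(\varrho)$ of the curve $c$.
- For PC-HAR, $\lambda/\sigma_m^2\lesssim\eta$ for $m\le m_0$. So $y$ is within $O(\varrho)$ of the curve with coordinates $(1+\lambda/\sigma_m^2)c_m(\lambda)$.

The coordinates of the first curve are piecewise linear with $O(n)$ pieces. Those of the second are rational of degree $O(n)$. In both cases $[0,\lambda_0]$ splits into $O(n^2)$ intervals on which all coordinates are monotone. The part of the curve in the unit cube centered at the mean of $y$ is therefore covered by $n^{O(1)}$ balls of radius $\varrho$.

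With probability tending to one, $y$ lies in the concentric cube of side $1/2$. The density of $y$ is at most $(n/2\pi)^{m_0/2}$, so each ball of radius $O(\varrho)$ has probability at most $(c'\eta)^{m_0}$. For small $\eta$, a union bound shows that such a fit exists with probability tending to zero. ∎

## Appendix E. Proof of Proposition 1

Fix an integer $q\ge1$ and put $\varepsilon=1/(6q)$. In both cases $\psi_{N,\beta_n}$ is the $L^2$ projection of $\psi_0$ onto a space that contains the PC model. By Theorem 1, $\|\psi_{N,\beta_n}-\psi_0\|_2^2\le n^{-1+\varepsilon}$ with probability tending to one.

For $1\le j\le q$, let $R_j$ be the rectangle centered at $u_0=(\frac12,\frac12)$ with sides $n^{-3j\varepsilon}$ and $n^{-1+(3j+2)\varepsilon}$. Each has area $n^{-1+2\varepsilon}$, and any two meet in area at most $n^{-1-\varepsilon}$. With probability tending to one, no $X_i$ lies in two of them.

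Rescale a fixed smooth bump to obtain $0\le f_j\le1$ supported in $R_j$, with $f_j(u_0)=1$. Put $f=\sum_jf_j$. Then $f(u_0)=q$, $|f(X_i)|\le1$ for all $i$, and $\|\partial_1\partial_2f\|_2\lesssim n^{1/2-\varepsilon}$.

The integral $\int\phi_{(\tau,u)}\,\partial_1\partial_2f$ equals $f(u)$ if $\tau=(*,*)$, and is zero otherwise. Hence
$$
q-\|\beta_n\|_1\le\int(\psi_0-\psi_{N,\beta_n})\,\partial_1\partial_2f\lesssim n^{-\varepsilon/2}.
$$
As $q$ is arbitrary, the proposition follows. ∎

## Appendix F. Verification of Assumption 2 for common loss functions

**Squared error.** Let $L_1(t,O)=(Y-t)^2$ and $\psi_0=E(Y\mid X)$, and suppose that $E(e^{|Y|/c}\mid X)\le2$ for some $c$. Take $W=2|Y|+2F+1$. Here $d_0(\psi,\psi_0)=\int(\psi-\psi_0)^2p$.

**Logistic loss.** Let $L_1(t,O)=-Yt+\log(1+e^t)$ with $Y\in\{0,1\}$, and let $\psi_0$ be the conditional log odds. Take $W=1$. The second derivative of $L_1$ is bounded above and away from zero on $[-F,F]$, which gives the second condition.

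**Density estimation.** Let $L(\psi)(X)=-\psi(X)+\int e^\psi$ and $\psi_0=\log p$. Take $W=1$. Then
$$
d_0(\psi,\psi_0)=\int p\,\big\{e^{\psi-\psi_0}-1-(\psi-\psi_0)\big\},
$$
which is comparable to $\|\psi-\psi_0\|_2^2$ for bounded $\psi$. If $\psi_0\in D^{(k)}_M$, Assumption 1 holds with $\kappa=e^M$.

## References

1. C. García Meixide, M. Wang, A. Schuler and M. J. van der Laan (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.
2. D. Benkeser and M. J. van der Laan (2016). The highly adaptive lasso estimator. *Proc. IEEE DSAA*.
3. M. J. van der Laan (2023). Higher order spline highly adaptive lasso estimators of functional parameters. arXiv:2301.13354.
4. A. Bibaut and M. J. van der Laan (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.
5. B. Fang, A. Guntuboyina and B. Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
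6. D. Ki, B. Fang and A. Guntuboyina. MARS via LASSO. arXiv:2111.11694.
7. A. Munch, T. A. Gerds, M. J. van der Laan and H. C. W. Rytgaard (2024). Estimating conditional hazard functions and densities with the highly-adaptive lasso. arXiv:2404.11083.
8. A. Schuler, M. Wang, A. Hagemeister and M. J. van der Laan. Highly adaptive ridge. arXiv:2410.02680.
9. M. Wang, A. Schuler, M. J. van der Laan and C. García Meixide (2026). Highly adaptive principal component regression. arXiv:2602.10613.
10. E. S. Belinsky (1998). Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative. *J. Approx. Theory* 93.
11. B. S. Kashin and V. N. Temlyakov (2003). The volume estimates and their applications. *East J. Approx.* 9.
12. D. Bilyk, S. Neumayer and T. Ullrich (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.
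13. Yu. Malykhin and V. Temlyakov (2026). A remark on the entropy numbers of mixed smoothness classes. arXiv:2611.19907.
14. D. L. Donoho and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
15. V. Sadhanala, Y.-X. Wang, A. J. Hu and R. J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758.
16. D. Dũng, V. Temlyakov and T. Ullrich (2018). *Hyperbolic Cross Approximation*. Birkhäuser.
17. A. Cohen, M. A. Davenport and D. Leviatan (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
18. J. Z. Huang (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31.
19. J. Kelner and P. Maymounkov (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.
20. J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
21. M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
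22. Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
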